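# Exchangeable costs generate all consistent and persistent choice functions on finite grids, up to a change of units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which choice functions under capacity constraints arise from minimizing an exchangeable cost, that is, a convex cost with a submodular conjugate. On a grid $\{0,\dots,N\}^n$ they are exactly the consistent and persistent choice functions of Alkan and Gale, provided the sizes of the successive units of each good may be chosen. If $N\le2$, any sizes work. In particular, every path-independent choice function on finitely many contracts comes from a substitutes valuation for divisible goods. If $N\ge3$ and $n\ge6$, equal sizes can fail, and for $n\ge8$ the worst-case ratio needed between successive sizes is $N^{\Theta(n)}$. On a box, a continuous choice function is consistent and persistent if and only if it is a uniform limit of rescaled exchangeable ones. Without rescaling this fails for six goods, even under the law of aggregate demand. As an application, we embed matching with substitutable contracts in aggregate matching with submodular welfare functions.

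**Keywords:** exchangeability, gross substitutes, path independence, revealed preference, rationing, deferred acceptance.

**JEL Classification:** C78, D11, D47

## 1. Introduction

Substitutability can be expressed with menus or with prices. For indivisible contracts, the menu version says that a rejected contract stays rejected when more contracts are offered. The price version says that the agent maximizes a quasilinear valuation, and that raising one price never lowers the demand for another contract. The second version is more demanding, since it implies the law of aggregate demand: the number of chosen contracts increases with the menu (Hatfield and Milgrom 2005). It therefore excludes even the rule that takes contract 1 when it is offered, and otherwise takes whichever of contracts 2 and 3 are offered.

Both versions have been extended to divisible goods. Alkan and Gale (2003) start from a function $C$ that selects a bundle $C(x)\le x$ below each capacity vector $x$. They require it to be *consistent* and *persistent*. Galichon, Hsieh, and Sylvestre (2023), henceforth GHS, start from a convex cost $c$ and let the agent choose from

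$$Q_c(x)=\arg\min_{q\le x}c(q). \tag{1.1}$$

Here the prices are fixed and included in $c$. They require $c$ to be *exchangeable*, which they show to be equivalent to the submodularity of the conjugate $c^*$. Each framework supports a deferred acceptance algorithm. In comparing the two, GHS note that theirs allows ties but requires choices to solve a welfare maximization problem.

How much does this requirement restrict behavior? In other words, which choice functions have the form (1.1) with $c$ exchangeable?

We show that the answer depends on the units in which goods are measured. The axioms of Alkan and Gale survive any increasing relabeling of the quantities of each good, whereas convexity does not. Our first result is that on a finite grid there is no other difference. Every consistent and persistent choice function is generated by an exchangeable cost once the successive units of each good are made to grow fast enough (Theorem 1). With at most two units per good, no relabeling is needed. Thus every path-independent choice function on finitely many contracts has a concave, quasilinear, gross substitutes rationalization in which the contracts are divisible. For continuous choice functions, the representation holds up to uniform approximation (Theorem 2).

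Our second result is that in fixed units exchangeability has further testable consequences. They appear with three units of each of six goods, and the growth rate in Theorem 1 is optimal up to a constant factor in its logarithm (Theorem 3). They survive approximation, and they are not implied by the law of aggregate demand (Theorem 4). The reason is that a shortage of one good affects the others through a single number, its shadow price. A good whose demand tracks that shortage therefore reveals bounds on the shadow price, and these bounds may be incompatible with the rates at which goods displace one another.

The closest earlier representation theorem is due to Yokote, Hafalir, Kojima, and Yenmez (2023). They show that a choice function on finitely many contracts is path independent if and only if it maximizes an *ordinally* concave utility. That property is not a condition on demand at given prices. Theorem 1 supplies a utility that is concave and has substitutes at all prices, and it covers multiple units. Section 3 applies it to matching and discusses further related work. The longer proofs are in the appendices.

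**Notations.** There are $n$ goods, $e_i$ is the $i$-th basis vector, and $\mathbf 1=\sum_ie_i$. Vectors are ordered coordinatewise, with $x^+=x\vee0$ and $x^-=(-x)\vee0$. The conjugate of $c$ is $c^*(p)=\sup_q\{p^\top q-c(q)\}$. A function $f$ is submodular if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ for all $x,y$. We write $\partial_j^+$ and $\partial_j^-$ for right and left partial derivatives.

## 2. Choice under capacity constraints

### 2.1. Exchangeable costs and persistent choice

A *cost* is a closed convex function $c:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ whose domain is a compact subset of $\mathbb R^n_+$ containing $0$. The set $Q_c(x)$ is then nonempty for every $x\ge0$. If $c$ is strictly convex on its domain, $Q_c(x)$ has a single element, denoted $C_c(x)$.

**Definition 1** (GHS). A cost $c$ is *exchangeable* if, for all $q,q'\in\operatorname{dom}c$ and $\delta_1\in[0,(q-q')^+]$, there is $\delta_2\in[0,(q-q')^-]$ such that

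$$c(q-\delta_1+\delta_2)+c(q'+\delta_1-\delta_2)\le c(q)+c(q'). \tag{2.1}$$

We use one theorem from GHS: *a closed proper convex function is exchangeable if and only if its conjugate is submodular.* This is their Theorem 3, or Theorem 2.3 in the 2026 revision. Note also that the two new bundles in (2.1) lie between $q\wedge q'$ and $q\vee q'$ and have sum $q+q'$. Hence adding a finite separable convex function preserves exchangeability.

A *menu* is a capacity vector. The set of menus will be either the grid $D=\{0,\dots,N\}^n$ or a box $[0,b]^n$.

**Definition 2** (Alkan and Gale 2003). A *choice function* is a map $C$ from menus to menus with $C(x)\le x$. It is

- *consistent* if $C(x)\le y\le x$ implies $C(y)=C(x)$;
- *persistent* if $y\le x$ implies $C(y)\ge C(x)\wedge y$;
- *size monotone* if $y\le x$ implies $\mathbf 1^\top C(y)\le\mathbf 1^\top C(x)$.

Size monotonicity is the law of aggregate demand. For $N=1$, persistence is substitutability of contracts, and the first two axioms together are path independence (Aizerman and Malishevski 1981). These two axioms are necessary for (1.1).

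**Proposition 1.** *Let $c$ be an exchangeable cost. Suppose $0\le y\le x$, $Q_c(x)=\{q\}$ and $Q_c(y)=\{q'\}$. Then $q'\ge q\wedge y$, and $q'=q$ if $q\le y$.*

*Proof.* The second claim is immediate. For the first, apply (2.1) with $\delta_1=(q\wedge y-q')^+$. The new bundles satisfy $q-\delta_1+\delta_2\le q\vee q'\le x$ and $q'+\delta_1-\delta_2\le y$, so both are optimal. Uniqueness gives $\delta_1=\delta_2$. These vectors have disjoint supports, so $\delta_1=0$. ∎

**Example 1.** Let $c(q)=-3q_1-q_2-q_3$ on $\{q\in[0,1]^3:2q_1+q_2+q_3\le2\}$, and $c=+\infty$ elsewhere. This cost is exchangeable, being linear on a rescaled polymatroid. On menus in $\{0,1\}^3$ it generates the rule described in the introduction. There is no conflict with the theorem of Hatfield and Milgrom, because at some prices the only optimal bundle is fractional.

### 2.2. Representation up to a change of units

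A *scale* $\phi$ assigns physical quantities $0=\phi_i(0)<\dots<\phi_i(N)$ to the levels of each good. We write $\phi(x)=(\phi_i(x_i))_i$. The *unit* $(i,s)$ is the $s$-th unit of good $i$, and its *size* is

$$\Delta_{i,s}=\phi_i(s)-\phi_i(s-1).$$

**Definition 3.** A cost $c$ *generates* a choice function $C$ on the scale $\phi$ if $Q_c(\phi(x))=\{\phi(C(x))\}$ for all $x\in D$.

Thus the prescribed choice must be the unique optimum among all feasible bundles, including those off the grid.

**Theorem 1.** *For a choice function $C$ on $\{0,\dots,N\}^n$, the following are equivalent:*

1. *$C$ is consistent and persistent;*
2. *$C$ is generated by an exchangeable cost on some scale;*
3. *$C$ is generated by an exchangeable cost on every scale such that*
$$\Delta_{i,s+1}>n^2(N+1)^n\,\Delta_{i,s}\qquad\text{for all } i\text{ and }1\le s<N.$$

*If $N\le2$, they are also equivalent to:*

4. *$C$ is generated by an exchangeable cost on every scale.*

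*In (3) and (4), the cost can be taken to be polyhedral, or alternatively strictly convex, with domain contained in $[0,\phi(N\mathbf 1)]$.*

**Corollary 1.** *A choice function $C$ on $\{0,1\}^n$ is path independent if and only if there is an exchangeable cost $c$ with $Q_c(x)=\{C(x)\}$ for all $x\in\{0,1\}^n$.*

The cost is the value of an assignment problem. We first describe $C$ by lists of units, where the last unit of a list is wanted whenever the earlier ones are unavailable. Each list becomes an agent who needs one of its entries. The agent needs only a tiny amount of an early entry, but a whole unit of the last one. Tiny demands outbid whole demands for the same unit, so an agent reaches the end of its list only when all earlier entries are absent from the menu. The growth of the sizes ensures that a whole demand for a low unit of a good outbids the tiny demands for its higher units.

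We now turn to menus in a box $[0,b]^n$. Call a choice function *exchangeable up to units* if it equals $\psi^{-1}\circ C_c\circ\psi$. Here $c$ is a strictly convex exchangeable cost, and $\psi(x)=(\psi_i(x_i))_i$ with each $\psi_i$ continuous, strictly increasing and zero at $0$.

**Theorem 2.** *Let $C$ be a choice function on $[0,b]^n$.*

1. *If $C$ is consistent and persistent, then on any finite set of menus it agrees with a choice function that is exchangeable up to units.*
2. *If $C$ is continuous, it is consistent and persistent if and only if it is a uniform limit of choice functions that are exchangeable up to units.*

**Example 2.** The limit in (2) cannot be dispensed with. On $[0,1]^3$, the function

$$C(x)=\big(x_1,\ x_2\wedge(1-x_1),\ x_3\wedge(1-x_1)\big)$$

is continuous, consistent and persistent. Appendix B shows that it is not exchangeable up to units.

### 2.3. Units matter

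Let $V(x)=-\min_{q\le x}c(q)$ be the value of the menu $x$. Its partial derivatives are the shadow prices of the capacities. The following lemma shows how the demand for a good $d$ acts as a meter for the shadow price of another good $j$.

**Lemma 1.** *Let $c$ be an exchangeable cost.*

1. *$V$ is finite, concave, nondecreasing and submodular on $\mathbb R^n_+$.*
2. *Let $j\ne d$, and let $x,y\ge0$ satisfy $x_j,y_j>0$, $x_d=y_d$, and $y_i\le x_i$ for all $i\ne j$. Suppose that some $q\in Q_c(x)$ has $q_d>q'_d$ for every $q'\in Q_c(y)$. Then $\partial_j^+V(x)\ge\partial_j^-V(y)$.*

Now suppose that two goods $j$ and $k$ each have a meter. Suppose also that the third unit of $k$ displaces the first unit of $j$ in one context, while the third unit of $j$ displaces the first unit of $k$ in another. Concavity makes late units no more valuable per physical quantity than early ones, and the meters carry this comparison across contexts. The two displacements are then compatible only if late units are larger than early ones. Further goods can amplify this effect.

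**Theorem 3.** *Let $n\ge6$, $N\ge3$ and $m=\lfloor n/2\rfloor-3$. There are a consistent and persistent choice function on $\{0,\dots,N\}^n$ and two goods $j,k$ such that every scale on which an exchangeable cost generates it satisfies*

$$\Delta_{j,3}\,\Delta_{k,3}>N^{2m}\,\Delta_{j,1}\,\Delta_{k,1}. \tag{2.2}$$

*In particular, no exchangeable cost generates it with units of equal size.*

Hence the bound $N\le2$ in Theorem 1 is sharp. To compare the growth rates, let $\Lambda^*(n,N)$ be the infimum of the numbers $\Lambda\ge1$ with the following property: every consistent and persistent choice function on $\{0,\dots,N\}^n$ is generated by an exchangeable cost on some scale with $\Delta_{i,s+1}\le\Lambda\Delta_{i,s}$ for all $i,s$. On such a scale, (2.2) forces $\Lambda^4>N^{2m}$. Theorems 1 and 3 therefore give the following.

**Corollary 2.** *If $N\le2$, then $\Lambda^*(n,N)=1$. If $N\ge3$ and $n\ge8$, then*

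$$N^{(n-7)/4}\le\Lambda^*(n,N)\le n^2(N+1)^n .$$

One might hope that approximation, or the law of aggregate demand, removes the need to rescale. They do not, even together.

**Theorem 4.** *There is a continuous, consistent, persistent and size monotone choice function $C$ on $[0,20]^6$ with the following property. For every exchangeable cost $c$, there are a menu $x$ and a bundle $q\in Q_c(x)$ such that $\|q-C(x)\|_\infty\ge1/1280$.*

## 3. An application to NTU matching

### 3.1. Stable schedules and generalized equilibrium matchings

Let the goods be the $n$ possible pairings, or contracts, between two sides $X$ and $Y$. Each side has a consistent and persistent choice function on $D$, denoted $C^X$ and $C^Y$. If a side consists of several agents, its choice function is the product of theirs, which inherits both axioms.

Following Alkan and Gale, $\mu\in D$ is *stable* if $C^X(\mu)=C^Y(\mu)=\mu$ and there is no $i$ for which both

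$$C^X_i(\mu\vee Ne_i)>\mu_i\quad\text{and}\quad C^Y_i(\mu\vee Ne_i)>\mu_i .$$

In GHS, the two sides are instead described by *submodular welfare functions* $G$ and $H$, that is, by conjugates of exchangeable costs. Set the initial preferences to zero. A vector $q$ is then a *generalized equilibrium matching* if there are $U,U'\in\mathbb R^n$ with

$$U\vee U'=0,\qquad q\in\partial G(U)\cap\partial H(U').$$

The vectors $-U$ and $-U'$ are waiting times, and for each pairing at most one side waits.

**Theorem 5.** *Let $C^X$ and $C^Y$ be consistent and persistent on $D$. Let $\phi$ be a scale as in Theorem 1(3), or any scale if $N\le2$. There are submodular welfare functions $G,H$ such that, for every $\mu\in D$, the vector $\phi(\mu)$ is a generalized equilibrium matching if and only if $\mu$ is stable.*

*If $N=1$ and $\phi$ is the identity, the deferred acceptance welfare algorithm of GHS, started with all contracts available, makes the same proposals and rejections in every round as discrete deferred acceptance with $C^X$ and $C^Y$.*

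So matching with substitutable contracts, with no law of aggregate demand, is the integral part of a GHS market. That market may also have equilibria off the grid.

For instance, En and Faenza (2026, Theorem 1) prove that every finite lattice is the lattice of stable matchings of a many-to-many market with path-independent choice functions. By Theorem 5, every finite lattice is also the set of integral generalized equilibrium matchings of a market with submodular welfare functions, ordered by the revealed preference of one side.

### 3.2. Links with the literature

The passage from valuations to choice functions is well understood for $M^\natural$-concave valuations. When their optima are unique, they induce persistent and size monotone choice (Eguchi, Fujishige, and Tamura 2003; Murota and Yokoi 2015). Imamura and Kawase (2026) obtain continuous choice functions with the same properties from their concave closures. Proposition 1 is the corresponding observation for exchangeable costs. Milgrom and Strulovici (2009) already showed that substitutability of divisible goods does not imply the law of aggregate demand. Corollary 1 shows that, on menus of whole contracts and without ties, it implies nothing beyond path independence.

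Our lists are a multi-unit version of the decomposition of a path-independent choice function into linear orders, due to Aizerman and Malishevski (1981). That decomposition takes the union of the choices of several agents, who do not compete for the contracts. The difficulty here is to reproduce it with agents who do compete. Each of our agents trades goods off at its own rates, like a bid in the product-mix language of Baldwin, Klemperer, and Lock (2024).

Asking which restrictions survive a monotone transformation is in the spirit of Chambers and Echenique (2009), who transform utilities rather than quantities. Theorem 5 is an embedding in the spirit of Echenique (2012), whose target is a market with salaries.

Our characterizations concern choice without ties. We do not characterize the generated choice functions on a fixed scale when $N\ge3$, and we do not know whether fewer than six goods suffice in Theorems 3 and 4.

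## Appendix A. Proof of the representation results

### A.1. Lists

Let $C$ be consistent and persistent on $D$. Define

$$\Phi_i(x)=C_i(x\vee Ne_i),$$

the amount of good $i$ chosen when it is fully available. On a box, replace $N$ by $b$.

**Lemma 2.** *On a grid or a box, $\Phi$ is nonincreasing and $C(x)=x\wedge\Phi(x)$.*

*Proof.* Persistence gives the monotonicity of $\Phi$, as well as $C_i(x)\ge x_i\wedge\Phi_i(x)$. If $\Phi_i(x)\ge x_i$, this is an equality. Otherwise $C(x\vee Ne_i)\le x\le x\vee Ne_i$, and consistency gives $C_i(x)=\Phi_i(x)$. ∎

At a menu $x\in D$, the unit $(i,s)$ is *available* if $s\le x_i$ and *wanted* if $s\le\Phi_i(x)$. A wanted unit is *chosen* if it is available and *missing* if it is not. By Lemma 2, the chosen units are those with $s\le C_i(x)$.

A *list* is a nonempty sequence $(u_1,\dots,u_r)$ of units of distinct goods such that each $u_l$ is wanted at every menu where $u_1,\dots,u_{l-1}$ are all unavailable. Thus $r\le n$, and every nonempty prefix of a list is a list. The list is *active* at $x$ if $u_1,\dots,u_{r-1}$ are unavailable at $x$.

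**Lemma 3.** *A unit is wanted at $x$ if and only if it is the last entry of a list active at $x$.*

*Proof.* The "if" part is the definition of a list. Conversely, let $u=(i,s)$ be wanted at $x$. Put $x'=x\vee Ne_i$, so that $u$ is chosen at $x'$.

Start from $y^0=N\mathbf 1$. Given $y^l\ge x'$ with $C(y^l)\not\le x'$, pick a good $j$ with $C_j(y^l)>x'_j$. Set $u_{l+1}=(j,x'_j+1)$, and obtain $y^{l+1}$ from $y^l$ by lowering coordinate $j$ to $x'_j$. The good $j$ differs from $i$ and from those already used, because $y_j^l>x'_j$.

The process stops at some $l\le n-1$ with $C(y^l)\le x'\le y^l$. Consistency then shows that $u$ is chosen at $y^l$.

For each $t\le l$, the menu $y^t$ is the largest one at which $u_1,\dots,u_t$ are unavailable. At $y^t$ the next entry of $(u_1,\dots,u_l,u)$ is chosen, hence wanted. Since $\Phi$ is nonincreasing, this sequence is a list. It is active at $x$. ∎

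If $u$ is wanted at $x$, let $d_x(u)$ be the least length of a list that is active at $x$ and ends in $u$. Lowering the last entry of a list within the same good gives another list. Hence

$$d_x(i,s)\le d_x(i,t)\qquad\text{if }s<t\text{ and }(i,t)\text{ is wanted at }x. \tag{A.1}$$

Among lists with the same last entry and the same set of earlier entries, keep only one. Call the resulting family $\mathcal L$. Its size is at most $nN(N+1)^{n-1}$, which is at most

$$K:=n(N+1)^n.$$

It has the following two properties.

**(L1)** If $(u_1,\dots,u_r)\in\mathcal L$, $l\le r$, and $u_1,\dots,u_{l-1}$ are unavailable at $x$, then $u_l$ is wanted at $x$ and $d_x(u_l)\le l$.

**(L2)** Every unit $u$ wanted at $x$ ends a list in $\mathcal L$ that is active at $x$ and has length $d_x(u)$.

### A.2. The cost

**Lemma 4.** *Suppose that $\phi$ is as in Theorem 1(3), or that $N\le2$. There are positive numbers $\omega_{u,l}$ and $\beta_{u,l}$, indexed by units $u$ and positions $1\le l\le n$, such that $\omega_{u,l}$ is nonincreasing in $l$ and*

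$$\beta_{u,l}\,\omega_{u,1}<1\qquad\text{for all }u,l, \tag{A.2}$$

$$K\beta_{u,l}\,\omega_{u',r}\le1\qquad\text{for all }u,u'\text{ and }l<r, \tag{A.3}$$

$$\beta_{(i,t),l}\,\omega_{(i,s),l}\,\Delta_{i,t}>n\Delta_{i,s}\qquad\text{for all }i,l\text{ and }s<t. \tag{A.4}$$

*Proof.* For a scale as in Theorem 1(3), take $\omega\equiv1$ and $\beta\equiv1/K$. This includes every scale when $N=1$.

For $N=2$, choose $M>\max\{1,\ n\max_i\Delta_{i,1}/\Delta_{i,2}\}$ and put $\rho=KM$. Set

$$\omega_{(i,1),l}=\rho^{-l},\qquad\beta_{(i,2),l}=M\rho^l,\qquad\omega_{(i,2),l}=\beta_{(i,1),l}=\epsilon .$$

Condition (A.4) reads $M\Delta_{i,2}>n\Delta_{i,1}$, which holds. The only instances of (A.2) and (A.3) without a factor $\epsilon$ read $KM\rho^{l-r}\le1$ for $l<r$, which also holds. The remaining instances hold for small $\epsilon$. ∎

Fix such numbers, and write $i(u)$ for the good of a unit $u$. For $L=(u_1,\dots,u_r)\in\mathcal L$, put $w_L=\omega_{u_r,r}$. The list has $r$ *options*. Option $l$ yields the value $v_{L,l}$ and uses the fraction $a_{L,l}$ of the unit $u_l$, where

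$$v_{L,l}=(r-l+1)\,w_L,\qquad a_{L,l}=\begin{cases}\beta_{u_l,l}\,w_L&\text{if }l<r,\\ 1&\text{if }l=r.\end{cases}$$

A *plan* is a vector $\lambda=(\lambda_{L,l})\ge0$ such that

$$\sum_l\lambda_{L,l}\le1\ \text{ for each }L,\qquad z_u(\lambda):=\sum_{(L,l):\,u_l=u}a_{L,l}\lambda_{L,l}\le1\ \text{ for each }u.$$

It consumes the bundle with coordinates $q_i(\lambda)=\sum_s\Delta_{i,s}z_{(i,s)}(\lambda)$. Define

$$c(q)=\min\Big\{-\sum_{L,l}v_{L,l}\lambda_{L,l}\ :\ \lambda\text{ is a plan and }q(\lambda)=q\Big\}. \tag{A.5}$$

This is a polyhedral cost with domain contained in $[0,\phi(N\mathbf 1)]$.

**Lemma 5.** *The cost (A.5) is exchangeable.*

*Proof.* In the linear program defining $c^*(p)$, give the constraint $z_u\le1$ the multiplier $\Delta_up_{i(u)}-\xi_u\ge0$. Duality gives

$$c^*(p)=\min_{\xi:\ \xi_u\le\Delta_up_{i(u)}\ \forall u}\ \Big\{\sum_u\big(\Delta_up_{i(u)}-\xi_u\big)+\sum_Lf_L(\xi)\Big\},$$

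where $f_L(\xi)=\max_l\big(v_{L,l}+a_{L,l}\xi_{u_l}\big)^+$.

Each $f_L$ is submodular, because $f_L(\xi\vee\xi')=\max\{f_L(\xi),f_L(\xi')\}$ and $f_L(\xi\wedge\xi')\le\min\{f_L(\xi),f_L(\xi')\}$. The first sum is linear, and the constraints define a sublattice of pairs $(p,\xi)$.

We now use the usual preservation argument (Topkis 1998). If $\xi$ and $\xi'$ are optimal for $p$ and $p'$, then $\xi\vee\xi'$ and $\xi\wedge\xi'$ are feasible for $p\vee p'$ and $p\wedge p'$. Therefore $c^*$ is submodular, and the theorem of GHS applies. ∎

**Lemma 6.** *The cost (A.5) generates $C$ on $\phi$.*

*Proof.* Fix $x\in D$ and write $d=d_x$. We construct optimal dual prices and an optimal plan.

*Step 1: prices.* If good $i$ has no missing unit, set $\tau_i=0$. Otherwise $C_i(x)=x_i$, and we choose $\tau_i>0$ such that

$$\frac{n}{\beta_{(i,t),l}\,\Delta_{i,t}}<\tau_i<\frac{\omega_{(i,s),\,d(i,s)}}{\Delta_{i,s}}. \tag{A.6}$$

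The left inequality is required for every missing unit $(i,t)$ and every $l\ge d(i,t)$. The right one is required for every chosen unit $(i,s)$.

These requirements are compatible. Indeed $s<t$, so $d(i,s)\le l$ by (A.1). Hence $\omega_{(i,s),d(i,s)}\ge\omega_{(i,s),l}$, and (A.4) applies.

Give each unit the price

$$\pi_u=\begin{cases}\omega_{u,d(u)}&\text{if }u\text{ is chosen},\\ \Delta_u\tau_{i(u)}&\text{otherwise.}\end{cases}$$

Then $\kappa_u:=\pi_u-\Delta_u\tau_{i(u)}$ is positive for chosen units and zero for the others.

Call $\sigma_{L,l}=v_{L,l}-a_{L,l}\pi_{u_l}$ the *surplus* of an option, and put $\sigma_L=\max_l\sigma_{L,l}^+$. Every plan with $q(\lambda)\le\phi(x)$ satisfies

$$\begin{aligned}\sum_{L,l}v_{L,l}\lambda_{L,l}&=\sum_{L,l}\sigma_{L,l}\lambda_{L,l}+\sum_u\kappa_uz_u(\lambda)+\tau^\top q(\lambda)\\&\le\sum_L\sigma_L+\sum_u\kappa_u+\tau^\top\phi(x).\end{aligned} \tag{A.7}$$

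*Step 2: best options.* Let $L=(u_1,\dots,u_r)\in\mathcal L$. Let $f$ be the position of its first available entry, with $f=r+1$ if there is none. By (L1), each $u_l$ with $l<f$ is missing and has $d(u_l)\le l$. Moreover $u_f$ is chosen if $f\le r$.

Every option $l<f$ has negative surplus. If $l<r$, then (A.6) gives $a_{L,l}\pi_{u_l}>nw_L\ge v_{L,l}$. If $l=r$, then (A.6) and (A.2) give $\pi_{u_r}>n/\beta_{u_r,r}>\omega_{u_r,1}\ge w_L$.

There are now three cases.

- If $f<r$, then (A.2) gives $a_{L,f}\pi_{u_f}<w_L$, so $\sigma_{L,f}>(r-f)w_L>0$. This exceeds the value, and hence the surplus, of every later option. So $f$ is the unique best option.
- If $f=r$, then $\sigma_{L,r}=\omega_{u_r,r}-\omega_{u_r,d(u_r)}\le0$, with equality if $r=d(u_r)$. So $\sigma_L=0$.
- If $f=r+1$, all surpluses are negative and $\sigma_L=0$.

In every case, an option with surplus $\sigma_L$ uses a chosen unit.

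*Step 3: a plan attaining the bound.* Set $\lambda_{L,f}=1$ for every list with $f<r$. By (A.3) and $|\mathcal L|\le K$, this uses a fraction at most $1$ of each unit.

For each chosen unit $u$, take the list provided by (L2). It has $f=r=d(u)$, so its last option has zero surplus. Use that option to raise $z_u$ to exactly $1$. Set all other coordinates of $\lambda$ to zero.

This plan has $z_u=1$ for chosen units and $z_u=0$ for the others, so it consumes $\phi(C(x))$. Since $C_i(x)=x_i$ whenever $\tau_i>0$, it attains equality in (A.7).

*Step 4: uniqueness.* Every optimal plan must therefore attain equality in (A.7). It uses only options with surplus $\sigma_L$, hence only chosen units. It also has $z_u=1$ whenever $\kappa_u>0$, that is, for every chosen unit. So it consumes $\phi(C(x))$. ∎

### A.3. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Each of (3) and (4) implies (2), and (2) implies (1) by Proposition 1. Lemmas 4–6 show that (1) implies (3), and also (4) when $N\le2$, with a polyhedral cost $c$.

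It remains to obtain strict convexity. For $x\in D$, the point $q^x=\phi(C(x))$ is the unique minimizer of a polyhedral function on a polytope. Since $D$ is finite, there is $\eta>0$ such that

$$c(q)\ge c(q^x)+\eta\|q-q^x\|\qquad\text{for all }x\in D\text{ and }q\le\phi(x).$$

The function $\|q\|_2^2$ is Lipschitz on $\operatorname{dom}c$. For small $\epsilon>0$, the cost $c+\epsilon\|\cdot\|_2^2$ therefore has the same unique minimizers. It is strictly convex, and it is exchangeable because the added term is separable and convex. ∎

*Proof of Theorem 2.* Let $C$ be consistent and persistent, let $E$ be a finite set of menus, and let $h>0$. Choose points $0=\zeta_0<\dots<\zeta_N=b$, with gaps at most $h$, that include all coordinates of the vectors in $E\cup C(E)$. Let $\lceil\cdot\rceil$ denote rounding up to the grid $\{\zeta_0,\dots,\zeta_N\}^n$.

The map $\hat C(x)=\lceil C(x)\rceil$ is a choice function on this grid. It is consistent because $\hat C(x)\le y\le x$ implies $C(x)\le y\le x$. It is persistent because rounding is monotone and commutes with $\wedge$.

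By Theorem 1, a strictly convex exchangeable cost $c$ generates $\hat C$ on some scale $\phi$. Let $\psi_i$ be the piecewise linear function with $\psi_i(\zeta_s)=\phi_i(s)$, and put $\tilde C=\psi^{-1}\circ C_c\circ\psi$. Then $\tilde C=\lceil C\rceil$ on the grid. In particular $\tilde C=C$ on $E$, which proves (1).

By Proposition 1, $\tilde C$ is consistent and persistent, so Lemma 2 applies to it. Its function $\tilde\Phi$ equals $\lceil\Phi\rceil$ on the grid. If $\underline x\le x\le\overline x$ are the extreme corners of a grid cell containing $x$, then

$$\Phi(\overline x)\le\tilde\Phi(x)\le\Phi(\underline x)+h\mathbf 1 .$$

If $C$ is continuous, then $\Phi$ is uniformly continuous. So $\tilde\Phi\to\Phi$ uniformly as $h\to0$, and Lemma 2 gives $\tilde C\to C$ uniformly.

Conversely, let $C$ be continuous and the uniform limit of functions $C^\nu$ that are exchangeable up to units. Each $C^\nu$ is consistent and persistent, and persistence passes to the limit. If $C(x)\le y\le x$, put $y^\nu=y\vee C^\nu(x)$. Then $y^\nu\to y$ and $C^\nu(y^\nu)=C^\nu(x)$. Uniform convergence and continuity give $C(y)=C(x)$. ∎

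## Appendix B. Proof of the impossibility results

*Proof of Lemma 1.* (1) Only submodularity needs an argument. Take $q\in Q_c(x\vee y)$ and $q'\in Q_c(x\wedge y)$, and apply (2.1) with $\delta_1=(q-x)^+$. This is allowed because $q'\le x$.

The first new bundle is at most $(q\wedge x)\vee q'\le x$. Where $\delta_{1,i}>0$ we have $q_i>x_i$, hence $q_i\le y_i$. So the second new bundle is at most $y$. Therefore $V(x)+V(y)\ge V(x\vee y)+V(x\wedge y)$.

(2) Take any $q'\in Q_c(y)$, and apply (2.1) with $\delta_1=(q_d-q'_d)e_d$. Put $\varepsilon=\delta_{2,j}$. Since $q'_i\le y_i\le x_i$ for $i\ne j$, and $q_d\le x_d=y_d$, we have

$$q-\delta_1+\delta_2\le x+\varepsilon e_j,\qquad 0\le q'+\delta_1-\delta_2\le y-\varepsilon e_j .$$

If $\varepsilon=0$, both new bundles are optimal for their menus. The second one then belongs to $Q_c(y)$ and has $d$-th coordinate $q_d$, contrary to the hypothesis. So $\varepsilon>0$, and

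$$V(x+\varepsilon e_j)-V(x)\ge V(y)-V(y-\varepsilon e_j).$$

Dividing by $\varepsilon$ and using concavity gives the result. ∎

Below we also use the obvious fact that $V(x)=V(y)$ whenever $y\le x$ and some $q\in Q_c(x)$ satisfies $q\le y$.

*Proof of the claim in Example 2.* Suppose that $C=\psi^{-1}\circ C_c\circ\psi$. For $t\in\{0,1\}$, define the concave function $f_t(r)=V(r,\psi_2(t),\psi_3(1))$ on $[0,\psi_1(1)]$. It is continuous, including at $0$, because $c$ is closed with compact domain.

The chosen amount of good 3 is strictly decreasing in $r$ and does not depend on $t$. Lemma 1(2), with $j=1$ and $d=3$, gives $\partial^+f_1(r)\ge\partial^-f_0(r')$ for $0<r<r'\le\psi_1(1)$. Letting $r'\downarrow r$ shows that $f_1-f_0$ is nondecreasing.

But $f_1-f_0$ is positive at $r=0$, where good 2 is chosen, and zero at $r=\psi_1(1)$, where it is not. This is a contradiction. ∎

*Proof of Theorem 3.* We use two main goods $j,k$, their meters $j',k'$, two switches $j^\circ,k^\circ$, and $m$ pairs of goods $(g_t,g'_t)$. If $n$ is odd, the remaining good is never chosen and is left out of all menus below.

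*Step 1: the choice function.* Define the following conditions on $x\in D$:

$$\begin{aligned}T_0&:\quad(x_{j^\circ}=0\text{ and }x_j\le2)\ \text{ or }\ (x_{k^\circ}=0\text{ and }x_k\le2),\\ T_t&:\quad T_{t-1}\ \text{ and }\ x_{g_t}+x_{g'_t}<N\qquad(1\le t\le m).\end{aligned}$$

Each good is either *on*, in which case $C_i(x)=x_i$, or *off*, in which case $C_i(x)=0$. The rules are:

- the switches are always on;
- $g_t$ and $g'_t$ are on if and only if $T_{t-1}$ holds;
- $j$ is on if and only if $x_{j^\circ}=0$ or $T_m$ holds, and symmetrically for $k$;
- $j'$ is on if and only if $j$ is on and $x_j\le1$, and symmetrically for $k'$.

A good that is on stays on when $x$ decreases, so $C$ is persistent.

For consistency, lower the capacities of some goods that are off. The switches are not affected. Condition $T_0$ depends on $x_j$ only when $x_{j^\circ}=0$, and then $j$ is on; the same holds for $k$. Condition $T_t$ depends on its pair only when $T_{t-1}$ holds, and then the pair is on. So no $T_t$ changes, and neither does the status of the pairs, of $j$, or of $k$. Finally, the status of a meter depends on the capacity of its main good only when that good is on. Hence the choice is unchanged.

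*Step 2: the meter.* Let an exchangeable cost generate $C$ on $\phi$. Put

$$y^j=\phi(2e_j+e_{j'}),\qquad\theta_j=\partial_j^-V(y^j),$$

and define $y^k$ and $\theta_k$ symmetrically. The numbers $\theta_j,\theta_k$ are finite and nonnegative.

Consider the menus with $x_{k^\circ}=0$ and $x_{j^\circ}=x_{j'}=x_{k'}=1$. Write $W(x_k,x_j;z)=V(\phi(x))$, where $z$ lists the levels of the $m$ pairs. Call a sequence of pairs of levels *open* if each pair has sum less than $N$.

If $z$ is open, then $j'$ is on at the menu $(2,1;z)$, whereas it is off at $2e_j+e_{j'}$. Lemma 1(2) and concavity give

$$W(2,1;z)-W(2,0;z)\ge\theta_j\Delta_{j,1}. \tag{B.1}$$

*Step 3: amplification.* For an open sequence $z$ of $t$ pairs, put

$$R_t(z)=W(2,1;z,\mathbf N)-W(2,0;z,\mathbf 0),$$

where $\mathbf N$ and $\mathbf 0$ fill the levels of the remaining pairs. We claim that

$$R_t(z)\ge N^{m-t}\theta_j\Delta_{j,1}. \tag{B.2}$$

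For $t=m$ this is (B.1). Assume it for some $t\ge1$, and let $z$ be an open sequence of $t-1$ pairs. For $0\le s<N$, write $\bar s=N-1-s$.

When the $t$-th pair is $(s+1,\bar s)$, condition $T_t$ fails, so $j$ and all later pairs are off. Thus

$$W(2,0;z,(s+1,\bar s),\mathbf 0)=W(2,1;z,(s+1,\bar s),\mathbf N)\ge W(2,1;z,(s,\bar s),\mathbf N).$$

Combining this with the submodularity of $V$ gives

$$\begin{aligned}&W(2,0;z,(s+1,0),\mathbf 0)-W(2,0;z,(s,0),\mathbf 0)\\&\qquad\ge W(2,0;z,(s+1,\bar s),\mathbf 0)-W(2,0;z,(s,\bar s),\mathbf 0)\ \ge\ R_t(z,(s,\bar s)).\end{aligned}$$

Sum over $s$. The left side telescopes to a quantity that is at most $R_{t-1}(z)$, since $V$ is nondecreasing. Each of the $N$ sequences $(z,(s,\bar s))$ is open. This proves (B.2) for $t-1$, and hence for all $t$.

*Step 4: closing the cycle.* When $x_k=3$, condition $T_0$ fails, so $j$ and all the pairs are off. The good $k$ is on, so the unique optimum uses its third unit. Hence

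$$W(3,0;\mathbf 0)=W(3,1;\mathbf N)>W(2,1;\mathbf N).$$

With (B.2) for $t=0$, this gives

$$W(3,0;\mathbf 0)-W(2,0;\mathbf 0)>N^m\theta_j\Delta_{j,1}.$$

The menu $(2,0;\mathbf 0)$ dominates $2e_k+e_{k'}$ and has the same $k$-th coordinate. By submodularity and concavity, the left side is therefore at most $\theta_k\Delta_{k,3}$. We conclude that

$$\theta_k\Delta_{k,3}>N^m\theta_j\Delta_{j,1},\qquad\text{and by symmetry}\qquad\theta_j\Delta_{j,3}>N^m\theta_k\Delta_{k,1}.$$

In particular $\theta_j,\theta_k>0$. Multiplying the two inequalities gives (2.2). ∎

*Proof of Theorem 4.* The six goods are again $j,k,j',k',j^\circ,k^\circ$.

*Step 1: the choice function.* Put $\chi(t)=\frac14\min\{t,1\}+\frac1{64}(t-1)^+$ and $A_j=5-x_{j^\circ}/4$. Define

$$\Phi_{j^\circ}=20,\qquad\Phi_j=\max\Big\{A_j,\ \tfrac14\big(A_k-\max\{x_k,1\}\big)^+\Big\},\qquad\Phi_{j'}=\big(\chi(\Phi_j)-\chi(x_j)\big)^+ .$$

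Define $A_k,\Phi_{k^\circ},\Phi_k,\Phi_{k'}$ symmetrically, and let $C(x)=x\wedge\Phi(x)$. The map $\Phi$ is continuous and nonincreasing, so $C$ is continuous and persistent.

For consistency, let $C(x)\le y\le x$. If $y_i<x_i$, then $y_i\ge\Phi_i(x)$. So the switches are not lowered, and $A_j,A_k$ are unchanged. If $x_k$ is lowered, it stays at least $\Phi_k(x)\ge A_k$, and the term of $\Phi_j$ containing it vanishes at both menus. The same holds for $x_j$, so $\Phi_j$ and $\Phi_k$ are unchanged. If a main good is lowered, the $\Phi$ of its meter vanishes at both menus. Thus $\Phi(y)=\Phi(x)$ and $C(y)=C(x)$.

For size monotonicity, raise a single coordinate $x_i$, on which $\Phi_i$ does not depend. While $x_i\le\Phi_i$, the quantity $C_i$ rises at rate $1$. The other coordinates of $C$ fall at total rate at most $1$, because only four coordinates of $\Phi$ are nonconstant and each is $\frac14$-Lipschitz in each variable. Once $x_i\ge\Phi_i$, consistency shows that nothing changes.

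*Step 2: the test menus.* Suppose that $c$ is exchangeable and that $\|q-C(x)\|_\infty<1/1280$ for every menu $x$ and every $q\in Q_c(x)$. For $1\le s\le5$, put

$$y^k(s)=se_k+20e_{k'},\qquad\theta_k(s)=\partial_k^-V(y^k(s)),$$

and define $y^j(s)$ and $\theta_j(s)$ symmetrically. These shadow prices are finite, nonnegative and nonincreasing in $s$.

Let $X(s,t)$ be the menu with $x_k=s$, $x_j=t$, $x_{k^\circ}=0$ and $x_{j^\circ}=x_{j'}=x_{k'}=20$. Write $W(s,t)=V(X(s,t))$. From the definitions,

$$C_{k'}(X(s,t))=C_{k'}(y^k(s))=\chi(5)-\chi(s),\qquad\Phi_j(X(s,t))=\frac{5-s}4. \tag{B.3}$$

*Step 3: the value of $j$ is small.* Let $h=1/10$ and $s_l=1+lh$ for $0\le l\le40$. Since $X(s_l,\frac14)\ge y^k(s_l)$ with the same $k$-th coordinate, submodularity and concavity give

$$W(s_{l+1},\tfrac14)-W(s_l,\tfrac14)\le h\,\theta_k(s_l)\qquad(0\le l\le39).$$

By (B.3), $C_{k'}(X(s_l,\frac12))$ exceeds $C_{k'}(y^k(s_{l+1}))$ by $1/640$. Each optimal bundle is within less than $1/1280$ of the prescribed one, so Lemma 1(2) applies to good $k$ with meter $k'$. With concavity, it gives

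$$W(s_l,\tfrac12)-W(s_{l-1},\tfrac12)\ge h\,\theta_k(s_{l+1})\qquad(1\le l\le39).$$

Sum both families of inequalities, and use $W(5,\frac12)\ge W(s_{39},\frac12)$. We obtain

$$\big[W(5,\tfrac14)-W(1,\tfrac14)\big]-\big[W(5,\tfrac12)-W(1,\tfrac12)\big]\le h\big(\theta_k(s_0)+\theta_k(s_1)\big)\le\tfrac15\theta_k(1).$$

By (B.3), $C_j(X(5,\frac12))=0$. So every optimal bundle at this menu has $q_j<\frac14$, and $W(5,\frac12)=W(5,\frac14)$. Therefore

$$W(1,\tfrac12)-W(1,\tfrac14)\le\tfrac15\theta_k(1). \tag{B.4}$$

*Step 4: the value of $j$ is large.* We have

$$C_{j'}(X(1,\tfrac12))=\chi(1)-\chi(\tfrac12)=\tfrac18,\qquad C_{j'}(y^j(1))=\chi(5)-\chi(1)=\tfrac1{16}.$$

Lemma 1(2), applied to good $j$ with meter $j'$, and concavity give

$$W(1,\tfrac12)-W(1,\tfrac14)\ge\tfrac14\theta_j(1).$$

With (B.4), this yields $\theta_j(1)\le\frac45\theta_k(1)$. By symmetry $\theta_k(1)\le\frac45\theta_j(1)$, so $\theta_j(1)=0$.

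It follows that $V(y^j(5))=V(y^j(1))$. Some optimal bundle at $y^j(5)$ therefore has $q_j\le1$. This contradicts our assumption, since $C_j(y^j(5))=5$. ∎

## Appendix C. Proof of the matching result

*Proof of Theorem 5.* Let $c^X$ and $c^Y$ be the polyhedral costs that Theorem 1 provides for $C^X$ and $C^Y$ on $\phi$. Let $G$ and $H$ be their conjugates, which are submodular welfare functions. For $\mu\in D$ and a set $S$ of goods, let $\mu^S$ be the menu equal to $\mu$ on $S$ and to $N$ elsewhere.

Suppose first that $\mu$ is stable, and let $S=\{i:\Phi_i^X(\mu)>\mu_i\}$. For $i\notin S$, Lemma 2 gives

$$C_i^X(\mu^S)\le\Phi^X_i(\mu^S)\le\Phi^X_i(\mu)\le\mu_i .$$

So $C^X(\mu^S)\le\mu\le\mu^S$, and consistency gives $C^X(\mu^S)=C^X(\mu)=\mu$.

The domain of $c^X$ lies in $[0,\phi(N\mathbf 1)]$. Hence $\phi(\mu)$ minimizes $c^X$ subject only to the constraints $q_i\le\phi_i(\mu_i)$ for $i\in S$. Linear programming duality provides $U\le0$, supported in $S$, with $\phi(\mu)\in\partial G(U)$.

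In the same way we obtain $U'\le0$, supported in $\{i:\Phi_i^Y(\mu)>\mu_i\}$, with $\phi(\mu)\in\partial H(U')$. Stability makes the two supports disjoint, so $U\vee U'=0$.

Conversely, suppose that $\phi(\mu)\in\partial G(U)\cap\partial H(U')$ and $U\vee U'=0$. Let $S=\{i:U_i<0\}$. For every $q\le\phi(\mu^S)$,

$$c^X(q)\ge c^X(\phi(\mu))+U^\top(q-\phi(\mu))\ge c^X(\phi(\mu)).$$

Hence $C^X(\mu^S)=\mu$. Consistency gives $C^X(\mu)=\mu$, and also $C^X(\mu\vee Ne_i)=\mu$ whenever $U_i=0$. The same holds for $Y$ whenever $U'_i=0$. Every good falls under one of these two cases, so $\mu$ is stable.

Finally, let $N=1$ and let $\phi$ be the identity. The algorithm of GHS starts from $\mu^{A,0}=\mathbf 1$ and $\mu^{T,-1}=0$. In round $k$ it selects

$$\mu^{P,k}\in\arg\min_{\mu^{T,k-1}\le q\le\mu^{A,k}}c^X(q),\qquad\mu^{T,k}\in Q_{c^Y}(\mu^{P,k}),$$

and sets $\mu^{A,k+1}=\mu^{A,k}-(\mu^{P,k}-\mu^{T,k})$.

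We show by induction that all these vectors lie in $\{0,1\}^n$, with

$$\mu^{P,k}=C^X(\mu^{A,k}),\qquad\mu^{T,k}=C^Y(\mu^{P,k}).$$

Since $c^X$ and $c^Y$ generate $C^X$ and $C^Y$, it suffices to check that $C^X(\mu^{A,k})$ satisfies the lower bound $\mu^{T,k-1}$. This is trivial for $k=0$. For $k\ge1$, persistence gives

$$C^X(\mu^{A,k})\ge\mu^{P,k-1}\wedge\mu^{A,k}\ge\mu^{T,k-1}.$$

So in each round $X$ proposes its choice among the contracts not yet rejected, and $Y$ keeps its choice among the proposals. This is discrete deferred acceptance. ∎
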